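\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\HH}{\mathcal H}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm i}

\title{The Price of Not Observing the Offered Waiting Time\\
in Heavy-Traffic Arrival-Intensity Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the heavy-traffic arrival-intensity control problem of Xie and Yin for a single-server queue with impatient customers, with nonnegative controls, a fixed running cost, and service times of finite variance. Their asymptotically optimal feedback uses the offered waiting time, which depends on the size and the patience of every waiting customer. We bound the cost of doing without this information.
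Suppose that the sizes of waiting customers are only predicted, with mean squared error $\tau^2$. Then, for every sequence of controls, $\sqrt n$ times the loss against the fully informed optimum of the $n$th system has lower limit at least $\tau^2\Lambda_1/2$, where $\Lambda_1>0$ is an explicit functional of the diffusion control problem.
This bound is attained if the patience law is fixed, with a bounded hazard rate continuous at zero, and the running cost satisfies a mild curvature condition. Under the same conditions, hiding the patience times instead of the sizes costs asymptotically an explicit constant times $1/n$.
If also service times have a third moment, the patience law has a second-order expansion at zero, and the cap on the control is at least $n^{1/4}$, then the Xie--Yin feedback evaluated at the predicted workload attains the first bound.
Finally, for $\tau>0$ we construct patience laws with the same diffusion limit for which the loss is of larger order than $n^{-1/2}$.
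\end{abstract}

\noindent\textbf{Keywords:} Arrival-intensity control, Offered waiting time, Partial information, Job-size prediction, Asymptotic lower bound

\noindent\textbf{MSC Classification:} (Primary) 60K25, 93E20, (Secondary) 90B22

\section{Introduction}

This paper concerns the information needed to control the arrival intensity of a queue with impatient customers. Xie and Yin \cite{XY} solve a diffusion control problem (DCP) for this model. From its solution they obtain a feedback in the offered waiting time that is asymptotically optimal for the queueing control problem (QCP). We determine how far the requirement of observing that state can be relaxed. We prove lower bounds that hold for all controls with less information, and we give conditions under which they are attained.

\subsection{Motivation}

The offered waiting time is the work in the system that will actually be served. To compute it, a manager must know the size of each waiting job and which waiting customers will leave. In \cite{XY}, this is motivated by systems in which sizes and deadlines are observed or well estimated. Often, however, the manager sees only the queue length and perhaps a prediction of each size.

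The diffusion limit cannot distinguish these situations, because the scaled queue length and the scaled offered waiting time have the same limit. Thus the DCP does not by itself say what a size predictor is worth. Nor does it say whether a history-dependent control, such as one found by learning, can make up for the missing information. Both questions require the next term in the cost.

\subsection{Contributions}

Throughout, controls are nonnegative, the running cost does not depend on the index $n$ of the system, and service times have finite variance. Loss is measured against the exact optimum of the fully observed $n$th system.

First, suppose that the sizes of waiting customers are known only through predictions with mean squared error $\tau^2$. Under the patience scaling and cost conditions of \cite{XY}, we prove that
\[
 \liminf_{n\to\infty}\sqrt n\,(\text{loss})\ \ge\ \tfrac12\tau^2\Lambda_1
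\]
for every sequence of controls (Theorem~\ref{thm:lower}). The constant $\Lambda_1>0$ is computed from the DCP. The controls may be randomized, may use the entire history, and may know the patience times of all customers who have arrived.

Second, we show that the constant is sharp under a bounded hazard rate and a curvature condition on the cost (Assumption~\ref{A2}). To leading order, a predictor then matters only through its mean squared error. Under a third moment and two further conditions, the feedback of \cite{XY}, applied to the sum of the predicted sizes, attains the bound (Theorem~\ref{thm:upper}). No control with the same information can then improve on it at order $n^{-1/2}$.

Third, under Assumption~\ref{A2}, we show that hiding patience times is much cheaper. The minimal loss is asymptotic to an explicit positive constant times $1/n$ (Theorem~\ref{thm:pat}). In this case the scaled uncertainty about the state is compound Poisson rather than Gaussian.

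Finally, we show that the assumptions of \cite{XY} alone give no matching upper bound. For $\tau>0$, there are patience laws with the same DCP for which $\sqrt n$ times the minimal loss from hidden sizes tends to infinity (Theorem~\ref{thm:example}). The example exploits the decreasing running cost, which makes the optimal control unbounded as the marginal value of work tends to zero.

\subsection{Literature Review}

The model comes from \cite{LW,XY}. Diffusion limits for queues with abandonment, including the first-order equivalence of queue length and offered waiting time, are proved in \cite{WG,RW,LW}. Bounds on the optimality gaps of diffusion-based controls appear in \cite{AG,HG,BGH}, and correction terms for controlled jump processes in \cite{ABC}. Among these, \cite{HG} is closest to our model, since it treats the virtual waiting time of the $M/GI/1+GI$ queue. These works assume that the state is observed. We use their method of comparing generators in the proof of Theorem~\ref{thm:upper}(ii).

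The accuracy of the queue length as a predictor of delay, including the normal approximation of the error, is studied in \cite{W,IW}. Guo and Zipkin \cite{GZ} compare queue-length and waiting-time information when it is given to customers. Job-size predictions in scheduling are considered in \cite{M,CD}. Xu \cite{Xu} proves a lower bound for admission control with limited knowledge of future input.

That an estimation error has a quadratic cost is classical in linear-quadratic control \cite{As}. For general partially observed problems in discrete time, \cite{BMNO} gives upper bounds on the loss from applying the fully informed feedback to an estimate of the state. Our attaining controls are of this certainty-equivalent type. To our knowledge, neither the order nor the constant of the loss from hidden sizes or hidden patience has been determined for heavy-traffic arrival control.

Two difficulties are specific to the present problem. The control determines which customers are waiting, so it influences what is hidden. Also, with two moments we have no rate of convergence to the DCP, so we cannot obtain the loss by subtracting two expansions. We work instead with the exact Hamilton--Jacobi--Bellman (HJB) equation of the $n$th system and analyze its solution on the scale of a single job.

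\subsection{Organization}

Section~\ref{sec:model} describes the model and the classes of controls. Section~\ref{sec:dcp} recalls the DCP and analyzes the prelimit HJB equation. Section~\ref{sec:main} states the main results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\medskip
\noindent\textbf{Notation.}
We write $\eps=n^{-1/2}$ and $\ell(z)=z^2\wedge|z|$. The letter $K$ denotes a finite constant that may change from line to line and depends neither on $n$ nor on the control. Weak convergence is denoted by $\Rightarrow$, and $o_P(1)$ denotes a term tending to zero in probability.

\section{Stochastic Model}\label{sec:model}

\subsection{Basic Model}

In the $n$th system, one server works at unit rate in order of arrival. Customer $j$ arrives at time $t_j$ with service time $v_j/n$, signal $s_j$, and patience time $d_j$. We call $v_j$ the size. The pairs $(v_j,s_j)$ are i.i.d.\ copies of a pair $(v,s)\in(0,\infty)\times\mathbb R$ whose law does not depend on $n$. The $d_j$ are independent of these pairs and are i.i.d.\ with distribution function $F_n$ on $(0,\infty)$. Put
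\[
 \hat v_j=\E[v_j\mid s_j],\qquad \tau^2=\E(v_1-\hat v_1)^2 .
\]
A constant signal gives $\hat v_j=1$ and $\tau^2=\Var v$.

The control $u(t)$ takes values in $[0,\kappa_n]$, and the arrival intensity is $n-\sqrt n\,u(t)$. To be specific, arrivals are obtained by thinning an independent Poisson process of rate $n$, a point at time $t$ being kept with probability $1-\eps u(t)$. Initially nobody waits, and the server holds a known amount of work $\eps x$, where $x\ge0$ is fixed. The offered waiting time multiplied by $\sqrt n$ is
\[
 X_n(t)=x+\eps\sum_{t_j\le t}v_j\one_{\{d_j>\eps x_j\}}
 -\frac1\eps\int_0^t\one_{\{X_n(t')>0\}}\,dt',
 \qquad x_j=X_n(t_j-).
\]
Customer $j$ stops waiting at time $t_j+(d_j\wedge\eps x_j)$, by abandoning or by entering service. Let $\W(t)$ be the set of customers waiting at time $t$. We also write
\[
 H_n(y)=F_n(\eps y)/\eps,\qquad G_n(y)=1-\eps H_n(y).
\]

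\subsection{QCP Formulation}

The manager's \emph{record} contains, for each customer, the arrival time, the signal, and the time of abandonment or entry into service, as these events occur. We distinguish three cases.
\begin{enumerate}[(i)]
\item \emph{Fully informed:} $v_j$ and $d_j$ enter the record at time $t_j$.
\item \emph{Size-blind:} $d_j$ enters the record at time $t_j$, and $v_j$ when customer $j$ stops waiting.
\item \emph{Patience-blind:} $v_j$ enters the record at time $t_j$, and $d_j$ when customer $j$ stops waiting.
\end{enumerate}
A control of a given class chooses $u(t)$ as a measurable function of $t$, the record strictly before $t$, and an independent random seed. The first class contains the other two. Every control based on the history of the queue length is size-blind.

For $\alpha,p>0$ and a running cost $C$, the cost functional of \cite{XY} is
\[
 J_n(x,u)=\E\int_0^\infty e^{-\alpha t}
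 \Big(C(u(t))+\frac p\eps\one_{\{X_n(t)=0\}}\Big)dt .
\]
Its infima over the three classes are denoted by $\V_n$, $\V_n^{\rm size}$ and $\V_n^{\rm pat}$.

\begin{assumption}\label{A1}
We have $\E v=1$ and $\sigma^2:=\E v^2<\infty$. For some $\theta>0$, $H_n(y)\to\theta y$ locally uniformly. The cost $C\in C^2[0,\infty)$ is strictly decreasing, with $C''>0$ and $C(\infty)=0$. The caps satisfy $0<\kappa_n\le\sqrt n/2$ and $\kappa_n\to\infty$.
\end{assumption}

Assumption~\ref{A1} is in force throughout. Its conditions on service, patience and $C$ are those of \cite{XY}. That paper also allows prelimit costs that depend on $n$, and competing controls that are negative for finite $n$. We do not consider these. The feedback constructed in \cite{XY} is nonnegative and capped, as ours are.

The next assumption is used only where stated.

\begin{assumption}\label{A2}
(a) $F_n=F$ for all $n$, where $F$ has a hazard rate $h\le\bar h<\infty$ with $h(t)\to\theta$ as $t\downarrow0$.
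(b) $\sup_{u\ge1}|C'(u)|/(uC''(u))<\infty$.
\end{assumption}

Part (b) holds for both examples in \cite{XY}, namely $C(u)=c_0e^{-\beta u}$ and $C(u)=c_0(1+\beta u)^{-r}$.

\section{Diffusion Control Problem and Its Prelimit}\label{sec:dcp}

\subsection{Problem Formulation}

For $m\ge0$ let $\Phi(m)=\inf_{u\ge0}\{C(u)+um\}$. This function is continuous, concave and nondecreasing, with $\Phi(0)=0$. For $m>0$ the minimizer is $\Phi'(m)$, which equals $(C')^{-1}(-m)$ if $m<|C'(0)|$ and zero otherwise. By \cite[Sections 3.2--3.3]{XY}, the value function $Q$ of the DCP is a bounded, positive, convex $C^2$ solution of
\begin{equation}\label{eq:hjb}
 \alpha Q=\frac{\sigma^2}2Q''+\theta y\,w+\Phi(w),
 \qquad w:=-Q'>0,\qquad w(0)=p .
\end{equation}
The optimal feedback is $u^*=\Phi'(w)$. The optimal state $X^*$ starts at $x$, is reflected at zero, and has generator
\[
 \mathcal Lf=\frac{\sigma^2}2f''-bf',\qquad b(y)=u^*(y)+\theta y .
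\]
The control used in \cite{XY} for the $n$th system is $u^*(X_n(t-))\wedge\kappa_n$.

Differentiating \eqref{eq:hjb} gives
\begin{equation}\label{eq:third}
 \frac{\sigma^2}2Q'''=bQ''-(\alpha+\theta)w .
\end{equation}
At a zero of $Q''$ we would have $Q'''<0$, contrary to convexity. Hence $Q''>0$, and $w$ decreases strictly to zero. Define
\begin{equation}\label{eq:Lambda}
 \Gamma(y)=\frac{Q''(y)^2}{C''(u^*(y))}\one_{\{u^*(y)>0\}},
 \qquad
 \Lambda_k=\E\int_0^\infty e^{-\alpha t}X^*(t)^k\,\Gamma(X^*(t))\,dt,
 \quad k=1,2.
\end{equation}
Except at one point at most, $\Gamma=Q''\,(u^*)'=C''(u^*)\,((u^*)')^2$. Since $\Gamma>0$ on a half-line, $\Lambda_k\in(0,\infty]$. Under Assumption~\ref{A2}, Proposition~\ref{prop:reg} below shows that $\Gamma$ is bounded, so both constants are finite.

\subsection{Analysis of the Prelimit HJB Equation}

Let $\xi$ have density $\PP(v>z)$ on $z\ge0$, so that $\E\xi=\sigma^2/2$. Put
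\[
 P_nf(y)=\E f(y+\eps\xi),\qquad
 \Phi_n(m)=\min_{0\le u\le\kappa_n}\{C(u)+um\}.
\]
The first proposition is a verification result for the queue itself.

\begin{proposition}\label{prop:hjb}
For each $n$ there are a nonincreasing function $w_n:[0,\infty)\to[0,p]$ with $w_n(0)=p$ and a bounded function $Q_n(y)=Q_n(0)-\int_0^yw_n\ge0$ such that
\begin{equation}\label{eq:hjbn}
 w_n-m_n=\eps\big(\alpha Q_n-\Phi_n(m_n)\big),\qquad m_n:=G_nP_nw_n .
\end{equation}
Let $r_n(y,u)=C(u)+um_n(y)-\Phi_n(m_n(y))\ge0$, and let $a_n(y)$ be the unique zero of $r_n(y,\cdot)$ in $[0,\kappa_n]$. Then $\V_n=Q_n(x)$, the control $a_n(X_n(t-))$ is optimal, and every control satisfies
\begin{equation}\label{eq:regret}
 J_n(x,u)-\V_n=\E\int_0^\infty e^{-\alpha t}r_n(X_n(t),u(t))\,dt .
\end{equation}
\end{proposition}

The second proposition gives no rate for $m_n-w$. It nevertheless identifies the increments of $m_n$ down to the size $\eps$ of a single job.

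\begin{proposition}\label{prop:reg}
\begin{enumerate}[(i)]
\item $Q_n\to Q$, $m_n\to w$ and $a_n\to u^*$ locally uniformly.
\item If $y_n\to y>0$ and $y_n'\to y$, then
\[
 m_n(y_n)-m_n(y_n')=Q''(y)(y_n'-y_n)+o(|y_n'-y_n|+\eps).
\]
\item Under Assumption~\ref{A2}, $m_n$ and $a_n$ are $K$-Lipschitz on $[0,\infty)$, and
\begin{equation}\label{eq:global}
 r_n(y,a_n(y'))\le K\ell(y-y'),\qquad y,y'\ge0 .
\end{equation}
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:hjb}.

\section{Asymptotic Lower Bounds and Optimality}\label{sec:main}

By \eqref{eq:regret} and Proposition~\ref{prop:reg}(ii), a small error $z$ in the state $y$ costs about $\frac12\Gamma(y)z^2$ per unit time. At that state about $y/\eps$ customers are waiting, so hidden sizes produce an error of variance about $\eps\tau^2y$. In contrast, only about $\theta y^2/2$ of those customers will abandon, so hidden patience produces an error of variance about $\eps^2\sigma^2\theta y^2/2$. The following theorems make this reasoning precise. Their proofs are in Appendix~\ref{app:main} and use the estimates of Appendix~\ref{app:prelim}.

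\begin{theorem}[Asymptotic lower bound]\label{thm:lower}
Under Assumption~\ref{A1}, with the convention $0\cdot\infty=0$,
\[
 \liminf_{n\to\infty}\sqrt n\,\big(\V_n^{\rm size}-\V_n\big)\ \ge\ \frac{\tau^2}2\Lambda_1 .
\]
\end{theorem}

To attain the bound we use the predicted workload
\begin{equation}\label{eq:Y}
 Y_n(t)=(x-t/\eps)^++\eps\sum_{j\in\W(t)}\hat v_j .
\end{equation}
It uses no patience times and no true sizes. For $x=0$ and a constant signal, it is the number of waiting customers divided by $\sqrt n$.

\begin{theorem}[Asymptotic optimality]\label{thm:upper}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}[(i)]
\item The size-blind controls $u_n(t)=a_n(Y_n(t-))$ satisfy
\begin{equation}\label{eq:attain}
 \lim_{n\to\infty}\sqrt n\,\big(J_n(x,u_n)-\V_n\big)
 =\lim_{n\to\infty}\sqrt n\,\big(\V_n^{\rm size}-\V_n\big)=\frac{\tau^2}2\Lambda_1 .
\end{equation}
\item Suppose also that $\E v^3<\infty$, that $F(t)=\theta t+\theta_2t^2+o(t^2)$ as $t\downarrow0$ for some $\theta_2\in\mathbb R$, and that $\kappa_n\ge n^{1/4}$ for large $n$. Then \eqref{eq:attain} also holds for $u_n(t)=u^*(Y_n(t-))\wedge\kappa_n$.
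\end{enumerate}
\end{theorem}

\begin{theorem}[Hidden patience]\label{thm:pat}
Under Assumptions~\ref{A1} and~\ref{A2},
\[
 \lim_{n\to\infty}n\,\big(\V_n^{\rm pat}-\V_n\big)=\frac{\theta\sigma^2}4\Lambda_2 .
\]
The limit is attained by applying $a_n$ to the conditional mean of $X_n(t-)$ given the record.
\end{theorem}

\begin{example}
Take exponential service and patience times, a constant signal, and $C(u)=c_0e^{-\beta u}$ with $p\le\beta c_0$. Then $\sigma^2=2$, $\tau^2=1$, and $\Gamma=(Q'')^2/(\beta|Q'|)$ on $(0,\infty)$. For $x=0$, the best control based on the queue length loses $(\Lambda_1/2+o(1))/\sqrt n$. If the manager also sees the sizes, the minimal loss falls to $(\theta\Lambda_2/2+o(1))/n$.
\end{example}

Assumption~\ref{A2}(a) cannot be omitted from Theorem~\ref{thm:upper}(i).

\begin{theorem}[No matching upper bound in general]\label{thm:example}
Fix $x,\alpha,p,\theta,C,\kappa_n$ and the law of $(v,s)$ as in Assumption~\ref{A1}, with $\tau>0$. There are patience distributions $F_n$ satisfying Assumption~\ref{A1} for which
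$\sqrt n\,(\V_n^{\rm size}-\V_n)\to\infty$.
\end{theorem}

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{A1} and~\ref{A2}, the two ingredients of the offered waiting time have values of different orders. Sizes are worth a multiple of $\tau^2/\sqrt n$, and patience times a multiple of $1/n$. Both constants are determined by the solution of the DCP in \cite{XY}. The lower bound for sizes needs only Assumption~\ref{A1}, but in that generality the DCP does not determine the order of the loss. We have not determined the largest order possible under Assumption~\ref{A1} alone, and we have not treated controls that raise the intensity above its nominal level.

\appendix

\section{Proofs from Section~\ref{sec:dcp}}\label{app:hjb}

In all the appendices, $T$ is an exponential time of rate $\alpha$, independent of everything else. \emph{A process written without its time argument is evaluated at $T$}, and we then drop the index $n$. Thus $X=X_n(T)$ and $\W=\W(T)$, and \eqref{eq:regret} reads $\alpha(J_n-\V_n)=\E r_n(X,u)$.

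Let $f(y)=f(0)+\int_0^yf'$, where $f'$ is a given Borel function of at most linear growth. Then $\E f(y+\eps v)-f(y)=\eps P_nf'(y)$. Dynkin's formula gives, for every control,
\begin{equation}\label{eq:dynkin}
\begin{gathered}
 \alpha\E f(X)-\alpha f(x)=\E\Big[\mathcal A_n^uf(X)+\frac{f'(0)}\eps\one_{\{X=0\}}\Big],\\
 \mathcal A_n^uf:=\frac{P_nf'-f'}\eps-(H_n+uG_n)P_nf' .
\end{gathered}
\end{equation}
All terms are integrable, since $X_n-x$ is bounded above by a square-integrable compound Poisson process. If $f'(0)=-p$, this becomes
\begin{equation}\label{eq:verify}
 \alpha\big(J_n(x,u)-f(x)\big)=\E\big[C(u)+\mathcal A_n^uf(X)-\alpha f(X)\big].
\end{equation}

\subsection{Proof of Proposition~\ref{prop:hjb}}

We use uniformization. For bounded Borel $f$, set
\begin{align*}
 Df(y)&=\eps^{-1}G_n(y)\,\E[f(y)-f(y+\eps v)],\\
 Sf&=\min_{0\le u\le\kappa_n}\big\{C(u)+nf-\eps^{-1}(1-\eps u)Df\big\},\\
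 \mathcal Tf(y)&=\int_0^\infty e^{-(n+\alpha)t}
 \Big[Sf\big((y-t/\eps)^+\big)+\frac p\eps\one_{\{t\ge\eps y\}}\Big]dt .
\end{align*}
The expression in braces is $C(u)$ plus $n$ times an average of values of $f$. Hence $\mathcal T$ is a contraction in the supremum norm, and it preserves the inequality $\alpha f\ge C(\kappa_n)$. Its fixed point $Q_n$ therefore satisfies $\alpha Q_n\ge C(\kappa_n)$. Moreover, $(n+\alpha)Q_n(0)=SQ_n(0)+p/\eps$ and
\[
 Q_n(y)=e^{-(n+\alpha)\eps y}Q_n(0)+\eps\int_0^ye^{-(n+\alpha)\eps(y-z)}SQ_n(z)\,dz .
\]
Define the bounded function $w_n=\eps((n+\alpha)Q_n-SQ_n)$. Then $w_n(0)=p$ and $Q_n(y)=Q_n(0)-\int_0^yw_n$. It follows that $DQ_n=m_n$, and the definition of $w_n$ is \eqref{eq:hjbn}.

Next let $\Psi_n(m)=m-\eps\Phi_n(m)$. This function is increasing and $1$-Lipschitz, with $\Psi_n(0)=-\eps C(\kappa_n)$. Equation \eqref{eq:hjbn} says that $w_n$ is a fixed point of
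\[
 \mathcal Mf=\Psi_n(G_nP_nf)+\eps\alpha Q_n .
\]
We have $|\mathcal Mf-\mathcal M\tilde f|\le G_nP_n|f-\tilde f|$. Since $G_n(\infty)=0$, the iterates $(G_nP_n)^k1$ tend to zero pointwise. Thus $w_n=\lim_k\mathcal M^k0$. The map $\mathcal M$ preserves nonnegativity, so $w_n\ge0$ and $Q_n$ is nonincreasing. Consequently $\mathcal M$ preserves the class of nonnegative nonincreasing functions. Hence $w_n$ and $m_n$ are nonincreasing, and $a_n$ is nondecreasing.

Finally, \eqref{eq:verify} with $f=Q_n$ and $f'=-w_n$ gives $\alpha(J_n-Q_n(x))=\E r_n(X,u)$. The right side is nonnegative, and it vanishes for the control $a_n(X_n(t-))$. \qed

\subsection{Proof of Proposition~\ref{prop:reg}}

\emph{Part (i).} By \eqref{eq:hjbn},
\[
 0\le g_n:=\frac{w_n-P_nw_n}\eps=\alpha Q_n-\Phi_n(m_n)-H_nP_nw_n\le\alpha Q_n(0).
\]
Fubini's theorem gives, for $y\le y'$,
\begin{equation}\label{eq:fubini}
 \int_y^{y'}g_n=\int_0^\infty\PP(\xi>z)\big[w_n(y+\eps z)-w_n(y'+\eps z)\big]dz .
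\end{equation}
Taking $[y,y']=[0,1]$, we obtain
\begin{equation}\label{eq:Q0}
 \alpha Q_n(0)\le\alpha p+C(0)+pH_n(1)+p\sigma^2/2 .
\end{equation}
So $g_n\le K$. The density of $\xi$ is at most one, so $\PP(\xi\ge1/2)\ge1/2$. By monotonicity, $w_n(y)-w_n(y+\eps/2)\le2\eps g_n(y)$. Therefore
\begin{equation}\label{eq:equi}
 |w_n(y)-w_n(y')|\le K(|y-y'|+\eps).
\end{equation}

Every subsequence thus has a further subsequence along which $w_n\to\tilde w$ and $Q_n\to\tilde Q$ locally uniformly. Here $\tilde w=-\tilde Q'$ is Lipschitz, nonnegative and nonincreasing, $\tilde w(0)=p$, and $\tilde Q$ is bounded and nonnegative. Also $P_nw_n\to\tilde w$ and $m_n\to\tilde w$ locally uniformly, and $0\le\Phi_n-\Phi\le C(\kappa_n)\to0$ on $[0,\infty)$. Passing to the limit in \eqref{eq:fubini} shows that $\tilde Q$ is a $C^2$ solution of the differential equation in \eqref{eq:hjb}, and that $g_n\to\frac{\sigma^2}2\tilde Q''$ locally uniformly.

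The difference $\Delta=\tilde Q-Q$ satisfies $\Delta'(0)=0$ and
\[
 \frac{\sigma^2}2\Delta''=\alpha\Delta+c\,\Delta',\qquad
 c(y)=\theta y+\frac{\Phi(w)-\Phi(\tilde w)}{w-\tilde w},
\]
where the quotient is set to zero if $w=\tilde w$. By concavity the quotient lies in $[0,\Phi(w)/w]$, so $c$ is nonnegative and locally bounded. If $\Delta(0)\ne0$, then $|\Delta|$ is increasing and strictly convex, contrary to boundedness. So $\Delta(0)=0$, and Gronwall's inequality gives $\Delta\equiv0$. This proves the convergence of $Q_n$ and $m_n$. That of $a_n=\Phi'(m_n)\wedge\kappa_n$ follows because $w>0$.

\medskip
\emph{Part (ii).} Put $\bar w_n=P_nw_n=\eps^{-1}\E[Q_n-Q_n(\cdot+\eps v)]$. Its derivative is $-\eps^{-1}\E[w_n-w_n(\cdot+\eps v)]$ almost everywhere, so $\bar w_n$ is $K$-Lipschitz by \eqref{eq:equi}. For $y_n\to y>0$, consider the $K$-Lipschitz functions
\[
 f_n(z)=\eps^{-1}\big[\bar w_n(y_n)-\bar w_n(y_n+\eps z)\big],\qquad z\ge-y_n/\eps .
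\]
They satisfy
\[
 \E f_n(z+\xi)-f_n(z)=P_ng_n(y_n+\eps z)\to Q''(y)\,\E\xi .
\]
Write any locally uniform subsequential limit of $f_n$ as $Q''(y)z+f(z)$. Then $f$ is Lipschitz on $\mathbb R$, $f(0)=0$, and $\E f(z+\xi)=f(z)$ for all $z$.

By the Choquet--Deny theorem, every bounded continuous solution of this equation is constant when $\xi$ is non-arithmetic \cite[Section XI.9]{Fe}. Applied to $f(\cdot+z')-f$ for each $z'$, it shows that $f$ is linear. Since $\E\xi>0$, we get $f=0$. Thus, for every compact $I\subset(0,\infty)$,
\[
 \sup_{y\in I,\ 0\le z\le1}\big|\bar w_n(y)-\bar w_n(y+\eps z)-\eps zQ''(y)\big|=o(\eps).
\]
Divide the interval between $y_n$ and $y_n'$ into at most $1+|y_n'-y_n|/\eps$ pieces of length at most $\eps$. Summing gives (ii) for $\bar w_n$. It then holds for $m_n=\bar w_n-\eps H_n\bar w_n$, because $H_n\bar w_n$ converges locally uniformly to a continuous function.

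\medskip
\emph{Part (iii).} Now $G_n'(y)=-\eps h(\eps y)G_n(y)$, so $m_n$ is $K$-Lipschitz. Let $q=-m_n'\ge0$. Differentiating $w_n=\Psi_n(m_n)+\eps\alpha Q_n$ gives $-w_n'=(1-\eps a_n)q+\eps\alpha w_n$. Hence, almost everywhere,
\[
 q=\eps\big(h(\eps y)+\alpha\big)m_n+G_nP_n[(1-\eps a_n)q].
\]
Let $\bar q(y)\le K$ be the essential supremum of $q$ on $[y,\infty)$. The monotonicity of $m_n$ and $a_n$ gives
\[
 \bar q\le\eps(\bar h+\alpha)m_n+(1-\eps a_n)\bar q .
\]
Therefore $a_nq\le(\bar h+\alpha)m_n$ almost everywhere.

For fixed $n$, $a_n$ is a Lipschitz function of $m_n$, so it is absolutely continuous. On $\{0<a_n<\kappa_n\}$ we have $m_n=|C'(a_n)|$ and $a_n'=q/C''(a_n)$. Elsewhere $a_n'=0$ almost everywhere. Thus $a_n'\le K/\min_{[0,1]}C''$ where $a_n\le1$, and
\[
 a_n'\le(\bar h+\alpha)\frac{|C'(a_n)|}{a_nC''(a_n)}\le K\qquad\text{where }a_n>1 .
\]
Finally, \eqref{eq:global} follows from $0\le m_n\le p$ and the identity
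\[
 r_n(y,a_n(y'))+r_n(y',a_n(y))=\big(a_n(y')-a_n(y)\big)\big(m_n(y)-m_n(y')\big).
\]
This completes the proof. \qed

\section{Preliminary Estimates}\label{app:prelim}

This appendix uses only Assumption~\ref{A1}. Limits are taken along an arbitrary sequence of controls.

\subsection{The State Process}

\begin{lemma}\label{lem:mom}
We have $\E[X^2+XH_n(X)]\le K$. The variables $X^2$ are uniformly integrable over all $n$ and all controls.
\end{lemma}

\begin{proof}
For $R\ge0$ take $f(y)=((y-R)^+)^2$ in \eqref{eq:dynkin}. Since $P_nf'\ge f'\ge0$,
\[
 \E[\alpha f(X)+H_n(X)f'(X)]\le\alpha f(x)+2\E[\xi;\,X+\xi>R],
\]
where $\xi$ is independent of $X$. The case $R=0$ is the first claim. It implies that the right side tends to zero uniformly as $R\to\infty$. The second claim follows because $y^2\le4f(y)$ for $y\ge2R$.
\end{proof}

Let $\nu$ be the law of $X^*(T)$, so that $\alpha\Lambda_k=\int y^k\Gamma\,d\nu$. We use the Green function of a one-dimensional diffusion \cite[Chapter II]{BS}. Let $\varphi_+\ge1$ solve $\mathcal L\varphi_+=\alpha\varphi_+$ with $\varphi_+(0)=1$ and $\varphi_+'(0)=0$. Let $\varphi_-(y)=\E_ye^{-\alpha T_0}$, where $T_0$ is the hitting time of zero. Then $\nu$ has the positive density
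\begin{equation}\label{eq:green}
 \frac{2\alpha}{\sigma^2}\,
 \frac{\varphi_+(x\wedge y)\,\varphi_-(x\vee y)}{|\varphi_-'(0)|}
 \exp\Big(-\frac2{\sigma^2}\int_0^yb\Big).
\end{equation}
Also, for $\psi\in C_c[0,\infty)$, the function $f(y)=\E_y\psi(X^*(T))$ is a bounded $C^2$ solution of $\alpha f-\mathcal Lf=\alpha\psi$ with $f'(0)=0$.

\begin{lemma}\label{lem:law}
If $\E[|u-u^*(X)|;\,X\le R]\to0$ for every $R$, then $X\Rightarrow\nu$. This hypothesis holds whenever $\E r_n(X,u)\to0$.
\end{lemma}

\begin{proof}
The function $r_n(y,\cdot)$ is convex, has second derivative $C''$, and is minimized at $a_n(y)$. By Proposition~\ref{prop:reg}(i), there is $c_R>0$ such that, for large $n$,
\begin{equation}\label{eq:coercive}
 r_n(y,u)\ge c_R\,\ell(u-a_n(y)),\qquad y\le R .
\end{equation}
This gives the second claim.

For the first, let $\mu$ be a weak limit point of the laws of $X$. These are tight by Lemma~\ref{lem:mom}. Let $f\in C^2[0,\infty)$ vanish on $[R,\infty)$ and satisfy $f'(0)=0$. Then $\mathcal A_n^uf$ vanishes on $[R,\infty)$, and $(P_nf'-f')/\eps\to\frac{\sigma^2}2f''$ uniformly. So \eqref{eq:dynkin} yields
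\begin{equation}\label{eq:adjoint}
 \int(\alpha f-\mathcal Lf)\,d\mu=\alpha f(x).
\end{equation}
Let $\eta_R(y)=\eta(y/R)$, where $\eta$ is smooth and nonincreasing, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Taking $f=\eta_R$ shows that $\int b|\eta_R'|\,d\mu\to0$ as $R\to\infty$.

Now let $f(y)=\E_y\psi(X^*(T))$ with $0\le\psi\in C_c[0,\infty)$. Beyond the support of $\psi$ we have $\frac{\sigma^2}2f''=bf'+\alpha f$. There boundedness of $f$ forces $f'\le0$, so $f''$ is bounded above. Taylor's formula then shows that $f'$ is bounded. Apply \eqref{eq:adjoint} to $\eta_Rf$ and let $R\to\infty$. The terms containing $\eta_R'$ or $\eta_R''$ vanish, and we obtain $\int\psi\,d\mu=f(x)=\int\psi\,d\nu$.
\end{proof}

\subsection{The Waiting Customers}

Let $\D(t)\subset\W(t)$ be the set of waiting customers who will abandon. Let $\rho(t)$ be $\sqrt n$ times the remaining work of the job in service, and let $\rho^0(t)=(x-t/\eps)^+$ be its part due to the initial work. Then
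\begin{equation}\label{eq:decomp}
 X=\rho+\eps\sum_{j\in\W}v_j-B,\qquad B:=\eps\sum_{j\in\D}v_j .
\end{equation}
For a function $\phi$ of $(v,s)$ we write $\phi_j=\phi(v_j,s_j)$ and $\bar\phi=\E\phi(v,s)$. Put
\[
 \beta_n(y)=\int_{[0,y]}z\,dH_n(z)\le yH_n(y).
\]

\begin{lemma}\label{lem:queue}
For Borel functions $\phi,\psi\ge0$,
\begin{align}
 \E\,\eps\sum_{j\in\W}\phi_j\psi(x_j)&\le\bar\phi\,\E[X\psi(X)],\label{eq:L1}\\
 \E\sum_{j\in\D}\phi_j\psi(x_j)&\le\bar\phi\,\E[\beta_n(X)\psi(X)].\label{eq:L2}
\end{align}
Moreover, $\E B\le K\eps$ and $\E\,\ell(\rho-\rho^0)=o(\eps)$. For every integrable $\phi$,
\begin{equation}\label{eq:lln}
 \max_k\Big|\eps\sum_{j\in\W,\,j\le k}(\phi_j-\bar\phi)\Big|=o_P(1),
 \qquad \eps|\W|=X+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
We argue as for Little's law. The arrival intensity is at most $n$, and the marks of an arrival are independent of the past. Hence, for $\Theta\ge0$,
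\[
 \alpha\,\E\sum_je^{-\alpha t_j}\Theta(x_j,v_j,s_j,d_j)\le n\,\E\,\Theta(X,v,s,d),
\]
where $(v,s,d)$ is a set of marks independent of $X$. Let
\[
 \I(t)=\{j:t_j\le t<t_j+\eps x_j\}\supset\W(t).
\]
Customer $j$ belongs to $\I(t)$ for a time $\eps x_j$, and to $\D(t)$ for a time $d_j\one_{\{d_j\le\eps x_j\}}$. This proves \eqref{eq:L1}, even with $\I$ in place of $\W$, and \eqref{eq:L2}. By Lemma~\ref{lem:mom}, $\E B\le K\eps$. Every $j\in\I\setminus\W$ has $d_j\le\eps x_j$, so in the same way
\[
 \E|\I\setminus\W|\le\E[XH_n(X)]\le K .
\]
Service of customer $j$ lasts $v_j/n$, and during it $\rho\le\eps v_j$. Therefore
\[
 \E\,\ell(\rho-\rho^0)\le\E[v\,\ell(\eps v)]=\eps\,\E[v^2(\eps v\wedge1)]=o(\eps).
\]

For the first part of \eqref{eq:lln}, truncation and \eqref{eq:L1} reduce the claim to bounded $\phi$. We may then replace $\W$ by $\I$. Since $t+\eps X_n(t)$ is nondecreasing, $\I$ consists of consecutive integers. By Markov's inequality, outside an event of probability $K/R$ it has at most $R/\eps$ elements and lies in $[1,Rn]$. There are at most $R^2n^{3/2}$ such blocks of integers. For each fixed block, Hoeffding's inequality gives
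\[
 \PP\Big(\Big|\eps\sum(\phi_j-\bar\phi)\Big|>\delta\Big)\le2\exp\big(-c\,\delta^2\sqrt n/R\big),
\]
where $c>0$ depends only on $\phi$. A union bound proves the claim. The second part follows by taking $\phi=v$ and using \eqref{eq:decomp}, since $\rho$ and $B$ are $o_P(1)$.
\end{proof}

Let $\HH$ be the $\sigma$-field generated by $T$, the seed, and the record up to $T$. The next lemma shows that no control can extract more information about the hidden marks.

\begin{lemma}\label{lem:hidden}
\begin{enumerate}[(i)]
\item For a size-blind control, given $\HH$, the sizes $(v_j)_{j\in\W}$ are independent, and $v_j$ has the law of $v$ given $s=s_j$.
\item For a patience-blind control, given $\HH$, the patience times $(d_j)_{j\in\W}$ are independent, and $d_j$ has the law $F_n$ conditioned to exceed $T-t_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $T=t$ and fix a finite set $I$ of indices. In case (i), changing $(v_j)_{j\in I}$ affects neither the record nor the arrivals until a customer in $I$ stops waiting. So the event $\{\W(t)=I\}$, and the record on this event, are functions of the other primitive variables. Given those variables, $(v_j)_{j\in I}$ has the stated product law.

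In case (ii), run the system with $d_j=\infty$ for $j\in I$, and mark its quantities by a tilde. They do not depend on $(d_j)_{j\in I}$. We have
\[
 \{\W(t)=I\}=\{\widetilde{\W}(t)=I\}\cap\{d_j>t-\tilde t_j\text{ for all }j\in I\},
\]
and the two records agree on this event. The claim follows.
\end{proof}

\subsection{From Estimation Error to Cost}

\begin{lemma}\label{lem:transfer}
Let $\eps\le\delta_n\to0$. Let $Y\ge0$ be $\HH$-measurable with $Y\Rightarrow\nu$, and put $Z=(X-Y)/\delta_n$. Suppose that
\[
 \E[e^{\ii\lambda Z}\mid\HH]=\chi(Y,\lambda)+o_P(1),\qquad\lambda\in\mathbb R,
\]
where $\chi$ is continuous and $\chi(y,\cdot)$ is the characteristic function of a centered law of variance $\Sigma(y)$. Then $(Y,Z)\Rightarrow(Y_\infty,Z_\infty)$, where $Z_\infty$ has this law given $Y_\infty=y$. Furthermore:
\begin{enumerate}[(i)]
\item $\liminf_n\delta_n^{-2}\,\E r_n(X,u)\ge\frac12\int\Gamma\,\Sigma\,d\nu$;
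\item $\delta_n^{-2}r_n(X,a_n(Y))\Rightarrow\frac12\Gamma(Y_\infty)Z_\infty^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard the $\HH$-measurable variable $\zeta=(u-a_n(Y))/\delta_n$ as an element of the compact space $[-\infty,\infty]$. By L\'evy's continuity theorem, $Z$ is tight. Take any subsequence along which $(Y,\zeta,Z)\Rightarrow(Y_\infty,\zeta_\infty,Z_\infty)$. For bounded continuous $\psi$,
\[
 \E[\psi(Y,\zeta)e^{\ii\lambda Z}]-\E[\psi(Y,\zeta)\chi(Y,\lambda)]\to0 .
\]
Hence $Z_\infty$ has characteristic function $\chi(Y_\infty,\cdot)$ given both $Y_\infty$ and $\zeta_\infty$. By Skorokhod's representation, we may assume almost sure convergence. Since $\nu$ has a density, $Y_\infty>0$ almost surely.

Suppose that $Y_\infty=y$ with $u^*(y)>0$. For large $n$ the minimizer $a=a_n(X)$ is interior, so
\[
 r_n(X,u)=C(u)-C(a)-C'(a)(u-a).
\]
As $\Phi'$ is $C^1$ near $w(y)$, Proposition~\ref{prop:reg}(i)--(ii) gives $(a_n(X)-a_n(Y))/\delta_n\to(u^*)'(y)Z_\infty$. Therefore
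\[
 \delta_n^{-2}r_n(X,u)\to\tfrac12C''(u^*(y))\big(\zeta_\infty-(u^*)'(y)Z_\infty\big)^2 .
\]
When $\zeta_\infty$ is infinite, this follows from \eqref{eq:coercive}. Given $(Y_\infty,\zeta_\infty)$, the limit has conditional mean at least $\frac12\Gamma(y)\Sigma(y)$. Fatou's lemma proves (i).

For (ii), take $\zeta=0$ in the same computation. If instead $w(Y_\infty)>|C'(0)|$, then $a_n(X)=a_n(Y)=0$ for large $n$, and both sides vanish. The remaining case $w(Y_\infty)=|C'(0)|$ has probability zero.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take any sequence of size-blind controls and let $Y$ be given by \eqref{eq:Y}. By \eqref{eq:decomp},
\begin{equation}\label{eq:error}
 X-Y=\sqrt\eps\,N+(\rho-\rho^0)-B,\qquad
 N=\sqrt\eps\sum_{j\in\W}(v_j-\hat v_j).
\end{equation}
Lemma~\ref{lem:queue} gives $Y=X+o_P(1)$ and $(X-Y)/\sqrt\eps=N+o_P(1)$.

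By Lemma~\ref{lem:hidden}(i), given $\HH$, the variable $N$ is a sum of independent centered terms. By \eqref{eq:lln} and \eqref{eq:L1},
\begin{equation}\label{eq:N2}
 \E[N^2\mid\HH]=\eps\sum_{j\in\W}\Var(v_j\mid s_j)=\tau^2Y+o_P(1),
 \qquad \E N^2\le\tau^2\,\E X .
\end{equation}
Again by \eqref{eq:L1}, the conditional Lindeberg sum at level $\delta>0$ has expectation at most
\[
 \E X\cdot\E\big[(v_1-\hat v_1)^2;\,|v_1-\hat v_1|>\delta/\sqrt\eps\,\big]\to0 .
\]
Lindeberg's theorem, applied conditionally, now gives
\begin{equation}\label{eq:clt}
 \E\big[e^{\ii\lambda(X-Y)/\sqrt\eps}\mid\HH\big]=e^{-\lambda^2\tau^2Y/2}+o_P(1).
\end{equation}

It suffices to consider subsequences along which $\eps^{-1}\E r_n(X,u)$ is bounded. Along these, $X\Rightarrow\nu$ by Lemma~\ref{lem:law}, and so $Y\Rightarrow\nu$. Apply Lemma~\ref{lem:transfer}(i) with $\delta_n=\sqrt\eps$ and $\Sigma(y)=\tau^2y$. With \eqref{eq:regret}, it yields
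\[
 \liminf_n\eps^{-1}(J_n-\V_n)\ge\frac{\tau^2}{2\alpha}\int y\,\Gamma\,d\nu=\frac{\tau^2}2\Lambda_1 .
\]
Choosing controls within $1/n$ of $\V_n^{\rm size}$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We first prove that, for any sequence of size-blind controls,
\begin{equation}\label{eq:ui}
\begin{gathered}
 \E\,\ell(X-Y)=O(\eps),\\
 \text{and }\eps^{-1}\ell(X-Y)\text{ is uniformly integrable if }X\Rightarrow\nu .
\end{gathered}
\end{equation}
Write $B=B'+B''$, where $B'$ collects the customers with $v_j\le R$ and $x_j\le R$. They arrived during $[T-\eps R,T]$ and have $d_j\le\eps R$. Their number is therefore stochastically smaller than a Poisson variable of mean $\bar hR^2$. So $\E(B')^2=O(\eps^2)$ for fixed $R$. Since $\beta_n(y)\le\bar hy^2$, inequality \eqref{eq:L2} gives
\[
 \eps^{-1}\E B''\le\bar h\big(\E[v;v>R]\,\E X^2+\E[X^2;X>R]\big).
\]
By Lemma~\ref{lem:mom}, this is uniformly small for large $R$. As $\ell(B)\le4(B')^2+4B''$, we conclude that $\E\,\ell(B)=o(\eps)$.

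By \eqref{eq:error} and Lemma~\ref{lem:queue}, $\eps^{-1}\ell(X-Y)$ is thus at most $9N^2$ plus a term tending to zero in $L^1$. With \eqref{eq:N2}, this gives the first part of \eqref{eq:ui}. If $X\Rightarrow\nu$, then $N\Rightarrow Z_\infty$ by \eqref{eq:clt}, and
\[
 \limsup_n\E N^2\le\tau^2\int y\,d\nu=\E Z_\infty^2 .
\]
So $N^2$ is uniformly integrable, and \eqref{eq:ui} is proved.

\medskip
\emph{Part (i).} For $u=a_n(Y)$, \eqref{eq:global} and \eqref{eq:ui} give $\E r_n(X,u)=O(\eps)$. Hence $X\Rightarrow\nu$, and $\eps^{-1}r_n(X,u)$ is uniformly integrable. By Lemma~\ref{lem:transfer}(ii), its mean tends to $\alpha\tau^2\Lambda_1/2$. Together with \eqref{eq:regret} and Theorem~\ref{thm:lower}, this proves \eqref{eq:attain}.

\medskip
\emph{Part (ii).} By Proposition~\ref{prop:reg}, $w$ and $u^*$ are Lipschitz. Put $r(y,u)=C(u)+uw(y)-\Phi(w(y))\ge0$. From \eqref{eq:verify} with $f=Q$ and from \eqref{eq:hjb}, every control satisfies
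\begin{equation}\label{eq:expand}
 \alpha(J_n-Q(x))=\E r(X,u)+\eps\,\E[e_n(X)+u\,\tilde e_n(X)],
\end{equation}
where
\[
 e_n=\frac{w-P_nw-\eps\sigma^2Q''/2}{\eps^2}+\frac{H_nP_nw-\theta yw}\eps,
 \qquad \tilde e_n=\frac{G_nP_nw-w}\eps .
\]

Equation \eqref{eq:third} gives $|Q'''(y)|\le K(1+y)$. Using this for $z\le1$, and the boundedness of $Q''$ for $z>1$, we get
\[
 |w(y)-w(y+z)-zQ''(y)|\le K(1+y)z^2,\qquad z\ge0 .
\]
Also $\E\xi^2=\E v^3/3<\infty$, $|H_n(y)-\theta y|\le K\eps y^2$, and $H_nP_nw\le\bar hyw\le\bar hQ(0)$. Hence $|e_n(y)|\le K(1+y^2)$ and $|\tilde e_n|\le K$. By Taylor's formula, dominated convergence and the expansion of $F$, the functions $e_n$ and $\tilde e_n$ converge locally uniformly to continuous functions $e$ and $\tilde e$. So Lemmas~\ref{lem:mom} and~\ref{lem:law} show that, whenever $\E|u-u^*(X)|\to0$,
\begin{equation}\label{eq:common}
 \E[e_n(X)+u\,\tilde e_n(X)]\to c_*:=\int(e+u^*\tilde e)\,d\nu .
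\end{equation}

This applies to the optimal control $a_n(X)$, because $a_n\to u^*$ locally uniformly and $a_n(y)\le K(1+y)$. Since $r\ge0$, we obtain
\begin{equation}\label{eq:optlow}
 \alpha(\V_n-Q(x))\ge c_*\eps+o(\eps).
\end{equation}
It also applies to $u=u^*(Y)\wedge\kappa_n$, because \eqref{eq:ui} gives $\E|X-Y|\to0$. In particular $X\Rightarrow\nu$ for this control. By the convexity of $r(y,\cdot)$ and the bound $r(y,0)\le C(0)$,
\[
 r(X,u)\le r(X,u^*(Y))+C(0)\one_{\{u^*(X)>\kappa_n\}} .
\]
By Lemma~\ref{lem:mom}, the last term has mean $o(\kappa_n^{-2})=o(\eps)$. The identity used for \eqref{eq:global} also gives $r(y,u^*(y'))\le K\ell(y-y')$. The computation in Lemma~\ref{lem:transfer}, with $w$ in place of $m_n$, gives $\eps^{-1}r(X,u^*(Y))\Rightarrow\frac12\Gamma(Y_\infty)Z_\infty^2$. So \eqref{eq:ui}, \eqref{eq:expand} and \eqref{eq:common} yield
\[
 \alpha(J_n-Q(x))\le\big(c_*+\alpha\tau^2\Lambda_1/2\big)\eps+o(\eps).
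\]
Subtract \eqref{eq:optlow} and use Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:pat}}

\emph{Step 1: the conditional law of the state.} Take any sequence of patience-blind controls. Relabel the customers in $\W$ as $1,\dots,k$ in order of arrival. Let $d_j'=d_j-(T-t_j)$ be the remaining patience of customer $j$. By Lemma~\ref{lem:hidden}(ii), given $\HH$, the $d_j'$ are independent with hazard rates $h(T-t_j+\cdot)$. In particular their densities are at most $\bar h$. The quantities $\rho$ and $v_1,\dots,v_k$ are $\HH$-measurable. We have $X=S_k$, where
\begin{equation}\label{eq:chain}
 S_0=\rho,\qquad S_j=S_{j-1}+\eps v_j\one_{\{d_j'>\eps S_{j-1}\}} .
\end{equation}
In this proof, let $Y=\E[X\mid\HH]$ and $Z=(X-Y)/\eps$. By \eqref{eq:chain}, $Y$ is a function of $\rho$ and of the sizes and ages of the waiting customers. This function does not depend on the control, so $a_n(Y)$ defines a patience-blind control.

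Put $W_j=\rho+\eps(v_1+\dots+v_j)$ and $W=W_k=X+B$. Then $W-Y=\E[B\mid\HH]$, so $X$, $Y$ and $W$ differ by $o_P(1)$. Compare $B$ with the sum of conditionally independent terms
\[
 \tilde B=\eps\sum_{j=1}^kv_j\one_{\{d_j'\le\eps W_{j-1}\}}\ge B .
\]
The probabilities $\pi_j=\PP(d_j'\le\eps W_{j-1}\mid\HH)$ are at most $\bar h\eps W$. Hence $\E[B\mid\HH]\le\bar h\eps W^2$. The $j$th terms of $B$ and $\tilde B$ differ only if $\eps S_{j-1}<d_j'\le\eps W_{j-1}$. Here $d_j'$ is conditionally independent of $S_{j-1}$, and $W_{j-1}-S_{j-1}\le B$. Therefore
\begin{equation}\label{eq:Btilde}
 \eps^{-1}\E[\tilde B-B\mid\HH]\le\sum_{j=1}^kv_j\,\bar h\eps\,\E[B\mid\HH]
 \le\bar h^2\eps W^3=o_P(1).
\end{equation}

A waiting customer of age greater than $\delta$ has $x_j>\delta/\eps$. By \eqref{eq:L1} and Lemma~\ref{lem:mom}, the expected number of such customers is at most $\delta^{-1}\E[X^2;X>\delta/\eps]\to0$. So the largest age is $o_P(1)$. It follows that $\pi_j=\theta\eps W_{j-1}(1+o_P(1))$, uniformly in $j$. By \eqref{eq:lln}, $\max_j|W_j-\eps j|=o_P(1)$. Summation by parts and \eqref{eq:lln} then give, for integrable $\phi$,
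\[
 \sum_{j=1}^k\pi_j\phi(v_j)
 =\theta\eps\sum_{i=1}^k\eps\sum_{j>i}\phi(v_j)+o_P(1)
 =\frac\theta2Y^2\,\E\phi(v)+o_P(1).
\]
Use this with $\phi(v)=v$ and with $\phi(v)=e^{-\ii\lambda v}-1$. Note that $\max_j\pi_j=o_P(1)$ and
\[
 \E[e^{-\ii\lambda\tilde B/\eps}\mid\HH]=\prod_{j=1}^k\big(1+\pi_j(e^{-\ii\lambda v_j}-1)\big).
\]
Since $\eps Z=\E[B\mid\HH]-B$, we obtain from \eqref{eq:Btilde} that
\[
 \E[e^{\ii\lambda Z}\mid\HH]
 =\exp\Big(\frac\theta2Y^2\,\E[e^{-\ii\lambda v}-1+\ii\lambda v]\Big)+o_P(1).
\]
The limiting law is centered compound Poisson, with variance $\Sigma(y)=\theta\sigma^2y^2/2$.

\medskip
\emph{Step 2: the lower bound.} Along subsequences on which $\eps^{-2}\E r_n(X,u)$ is bounded, Lemma~\ref{lem:law} gives $Y\Rightarrow\nu$. Lemma~\ref{lem:transfer}(i) with $\delta_n=\eps$ and \eqref{eq:regret} then give $\liminf_nn(J_n-\V_n)\ge\theta\sigma^2\Lambda_2/4$. Apply this to controls within $n^{-2}$ of $\V_n^{\rm pat}$.

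\medskip
\emph{Step 3: attainment.} Let $u=a_n(Y)$, and let $\Omega_n\in\HH$ be the event that all waiting customers have $v_j\le n/\bar h$. By \eqref{eq:L1},
\[
 \PP(\Omega_n^c)\le\eps^{-1}\PP(v>n/\bar h)\,\E X=o(\eps^3).
\]
Since $r_n\le C(0)+p\kappa_n\le K/\eps$, we have $\E[r_n(X,u);\Omega_n^c]=o(\eps^2)$.

On $\Omega_n$, the one-step mean $y\mapsto y+\eps v_j\PP(d_j'>\eps y\mid\HH)$ of the chain \eqref{eq:chain} has slope in $[0,1]$. Conditioning on $S_{j-1}$ therefore gives
\[
 \Var(S_j\mid\HH)\le\Var(S_{j-1}\mid\HH)+\eps^2v_j^2\,\PP(j\in\D\mid\HH).
\]
Summing over $j$ and using \eqref{eq:L2},
\begin{equation}\label{eq:Z2}
 \E[Z^2;\Omega_n]\le\E\sum_{j\in\D}v_j^2\le\sigma^2\,\E\beta_n(X)\le K .
\end{equation}
By \eqref{eq:global}, $r_n(X,u)\le K\eps^2Z^2$. Hence $\E r_n(X,u)=O(\eps^2)$ and $X\Rightarrow\nu$.

Now $\beta_n(y)\to\theta y^2/2$ locally uniformly, and $\beta_n(y)\le\bar hy^2$. So Lemma~\ref{lem:mom} gives $\sigma^2\E\beta_n(X)\to\int\Sigma\,d\nu=\E Z_\infty^2$. By \eqref{eq:Z2}, $Z^2\one_{\Omega_n}$ is therefore uniformly integrable. Lemma~\ref{lem:transfer}(ii) yields $\eps^{-2}\E r_n(X,u)\to\alpha\theta\sigma^2\Lambda_2/4$, and \eqref{eq:regret} completes the proof. \qed

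\subsection{Proof of Theorem~\ref{thm:example}}

\emph{Step 1: a nearly hard deadline.} For an integer $k\ge1$ and $M>0$, let
\[
 H(y)=\theta y+M(y-k)^+,\qquad F_n^{k,M}(t)=1\wedge\eps H(t/\eps).
\]
For these patience laws, $H_n\to H$ locally uniformly. The compactness argument in the proof of Proposition~\ref{prop:reg}(i) produces a nonnegative, nonincreasing, convex $C^2$ solution of
\begin{equation}\label{eq:hjbH}
 \alpha Q=\frac{\sigma^2}2Q''+Hw+\Phi(w),\qquad w=-Q',\qquad w(0)=p .
\end{equation}
By \eqref{eq:Q0}, $\alpha Q\le K_0$ with $K_0$ independent of $k$ and $M$. Put $\gamma=\sqrt{2\alpha}/\sigma$. Then $Q''\le\gamma^2Q$, so $(w+\gamma Q)'\ge-\gamma(w+\gamma Q)$. Therefore
\begin{equation}\label{eq:positive}
 w(y)+\gamma Q(y)\ge pe^{-\gamma y}.
\end{equation}
If $w$ vanished at a point, it would vanish on a half-line, and by \eqref{eq:hjbH} so would $Q$. This contradicts \eqref{eq:positive}, so $w>0$.

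The proof of Theorem~\ref{thm:lower} rests on Propositions~\ref{prop:hjb} and~\ref{prop:reg}(i)--(ii), Lemmas~\ref{lem:mom}--\ref{lem:hidden}, and Lemma~\ref{lem:transfer}(i). Their proofs use the limit $\theta y$ only as a nonnegative Lipschitz function. They use $Q$ only as a bounded $C^2$ solution of the HJB equation with $w>0$. So Theorem~\ref{thm:lower} holds for $F_n^{k,M}$, with the constant $\Lambda_1^{k,M}$ defined by \eqref{eq:Lambda} from \eqref{eq:hjbH}, $u^*=\Phi'(w)$ and $b=u^*+H$.

\medskip
\emph{Step 2: $\Lambda_1^{k,M}\to\infty$ as $M\to\infty$.} Constants in this step may depend on $k$, but not on $M$. By \eqref{eq:hjbH}, $Q''\le2K_0/\sigma^2$ and $w(k+t)\le K_0/(Mt)$. Taking $t=M^{-1/2}$ shows that $w(k)\to0$. Hence $u^*(k)\to\infty$, and by \eqref{eq:positive}, $Q(k)$ stays bounded away from zero.

On $I=[k-\delta,k]$ we have $w\le w(k)+2K_0\delta/\sigma^2$ and $Q\ge Q(k)$. By \eqref{eq:hjbH}, we can therefore fix $\delta\in(0,1/2]$ and $c>0$ such that $Q''\ge c$ on $I$ for all large $M$. Then $w(k-\delta)\ge c\delta$, so $u^*\le\Phi'(c\delta)$ on $[0,k-\delta]$. Also
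\[
 \int_Iu^*\le\frac1c\int_I\Phi'(w)Q''\le\frac{C(0)}c .
\]
Thus $\int_0^kb$ stays bounded.

Since $b\ge0$, comparison with Brownian motion gives $\varphi_-(y)\ge e^{-\gamma y}$, and hence $|\varphi_-'(0)|\le\gamma$. By \eqref{eq:green}, the density of $\nu$ on $I$ is bounded below by a constant $c'>0$. Consequently
\[
 \alpha\Lambda_1^{k,M}\ge\frac{c'}2\int_IQ''\,(u^*)'
 \ge\frac{cc'}2\big(u^*(k)-\Phi'(c\delta)\big)\to\infty .
\]

\medskip
\emph{Step 3: diagonalization.} Choose $M_k$ with $\tau^2\Lambda_1^{k,M_k}/2>k$. By Step 1 there are $n_1<n_2<\cdots$ such that, under $F_n^{k,M_k}$,
\[
 \sqrt n\,(\V_n^{\rm size}-\V_n)\ge k\qquad\text{for all }n\ge n_k .
\]
Set $F_n=F_n^{k,M_k}$ for $n_k\le n<n_{k+1}$, and $F_n=F_n^{1,M_1}$ for $n<n_1$. For $n\ge n_k$ we have $H_n(y)=\theta y\wedge\sqrt n$ on $[0,k]$. So Assumption~\ref{A1} holds, and the scaled loss tends to infinity. \qed

\end{document}
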